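\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\tb}{\bm{\theta}}
\newcommand{\ts}{\bm{\theta}^*}
\newcommand{\vt}{\bm{\vartheta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cn}[1]{\left|#1\right|_{\Cc}}
\DeclareMathOperator{\err}{err}

\title{The Exact Sample Complexity of Fast Parameter Estimation\\ from Nonlinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

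\begin{abstract}
We consider estimating a unit vector $\ts$ in a closed set $\K$ from $n$ observations $y_i=f(\ip{\x_i}{\ts})$. The features are Gaussian, the link $f$ is unknown and possibly noisy, and $\K$ is accessed through Euclidean projections. Oymak and Soltanolkotabi bounded the error of projected gradient descent in this setting. We determine the exact limit for all algorithms. In the worst case over sets, reaching accuracy $\epsilon$ has a sharp threshold at
\[
n=\frac{\kappa\, n_0}{\inf_{\epsilon\le r\le 1}\rho_f(r)} .
\]
Here $n_0$ is the squared Gaussian width of the tangent cone, $\rho_f$ is an explicit scalar function determined by the link, and $\kappa$ is $1$ for convex sets and $2$ for general closed sets. Above the threshold, a method that does not know $f$ succeeds for every set, in every ambient dimension, with linear arithmetic cost and a bounded number of projections. Below it, every algorithm needs exponentially many projections, even if it knows $f$ and has unlimited computing power. Thus nonconvexity costs exactly a factor of two in data, for every link and every accuracy.
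\end{abstract}

\section{Introduction}

Many problems in signal processing and learning ask for a structured parameter $\ts\in\R^p$, given features $\x_i$ and responses that follow the single index model
\begin{equation}\label{model}
y_i=f(\ip{\x_i}{\ts}),\qquad i=1,\ldots,n .
\end{equation}
The link $f$ is unknown and $n$ may be far smaller than $p$. Prior knowledge enters through a set $\K=\{\tb:\mathcal R(\tb)\le R\}$, which algorithms use by calling the Euclidean projection $\Pc_\K$. We write $\X$ for the matrix with rows $\x_i$ and $\y$ for the vector of responses.

Oymak and Soltanolkotabi \cite{OS} set out to describe precisely how computation, data, prior knowledge and nonlinearity trade off in this problem. They measured prior knowledge by a number $n_0$, the squared width of a tangent cone, and nonlinearity by an effective noise level $\sigma$. They also used a constant $\kappa$, which is one for convex regularizers and two otherwise. For Gaussian features and $n>8\kappa^2n_0$, they proved that projected gradient descent (PGD) contracts at rate $\sqrt{8\kappa^2n_0/n}$, down to an error of order $\kappa\sigma\sqrt{n_0/n}$. They asked whether the extra constants in the error can be removed.

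That guarantee concerns one algorithm, and it does not reveal which of its features belong to the problem itself. Is there a real price for nonconvexity? Is the effective noise the right measure of a link? How many samples does the best fast algorithm need?

In this paper we answer all three questions. The critical sample size is the product of $\kappa$, $n_0$, and a number computed from the link and the target accuracy. When $n$ crosses this value, the number of projections needed in the worst case drops from exponential to bounded. The upper bound requires no smoothness of $f$ or of $\K$, and no relation between $n$ and $p$. The lower bound restricts only the number of projections and rests on no complexity assumption.

\section{Measures for statistical and computational resources}

Throughout, the features are i.i.d.\ $\Nn(\bm 0,\bm I_p)$ and $\|\cdot\|$ is the Euclidean norm. A link is any measurable function, and we allow it to depend on independent noise as well. An \emph{instance} is a closed set $\K\subset\R^p$ together with a unit vector $\ts\in\K$. Since an unknown link absorbs scale, we measure error by
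\[
\err(\tb)=\min_{c\ge0}\|c\tb-\ts\| .
\]
For unit $\tb$ this equals $(1-\ip{\tb}{\ts}_+^2)^{1/2}$. An error of one is trivial. We measure prior knowledge as in \cite{ORS,OS}, omitting their confidence parameter.

\begin{definition}[Width of an instance]
Let $\Cc$ be the closure of $\{s(\tb-\ts):s\ge0,\ \tb\in\K\}$. This cone need not be convex. Put
\[
\cn{\bm e}=\sup_{\bm h\in\Cc,\ \|\bm h\|\le1}\ip{\bm h}{\bm e},\qquad n_0=\big(\E\cn{\bm\xi}\big)^2,\qquad \bm\xi\sim\Nn(\bm0,\bm I_p).
\]
The instances of class $\kappa=1$ are those with $\K$ convex. Class $\kappa=2$ consists of all instances.
\end{definition}

The function $\cn{\cdot}$ is nonnegative, sublinear and at most $\|\cdot\|$. Next we measure the link. An estimate with error $r$ predicts the index $\ip{\x}{\ts}$ up to a Gaussian residual of size $r$. What matters is the fraction of that residual which the response explains. We write $\bar r=\sqrt{1-r^2}$.

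\begin{definition}[Information profile]\label{defrho}
For $0<r\le1$ let $u,z$ be independent standard normal variables, $g=\bar ru+rz$ and $y=f(g)$. Define
\[
\zeta_r(u,y)=\E[z\mid u,y],\qquad \rho(r)=\rho_f(r)=\E\,\zeta_r(u,y)^2\in[0,1].
\]
The critical ratio for accuracy $\epsilon\in(0,1)$ is
\[
\alpha_\kappa(f,\epsilon)=\frac{\kappa}{\inf_{\epsilon\le r\le1}\rho_f(r)}\in[\kappa,\infty].
\]
\end{definition}

The nonlinearity parameters of \cite{PV,OS} are $\mu=\E[yg]$ and $\sigma^2=\E(y-\mu g)^2$. They give a lower bound on the profile.

\begin{lemma}\label{lemrho}
The function $\rho(r)/r^2$ is nonincreasing and right-continuous. If $\E y^2<\infty$ and $\mu\ne0$, then
\begin{equation}\label{effnoise}
\rho(r)\ge\frac{\mu^2r^2}{\mu^2r^2+\sigma^2},
\end{equation}
with equality when $y$ is $\mu g$ plus independent centered Gaussian noise.
\end{lemma}

Finally, we measure computation by counting projections.

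\begin{definition}[Projection algorithm]
A $Q$-projection algorithm receives $(\X,\y)$, makes at most $Q$ adaptive calls to $\Pc_\K$, and outputs a vector. It may be randomized and may perform arbitrary measurable computations between calls. A call returns a nearest point of $\K$, and the algorithm has no control over ties.
\end{definition}

Projected gradient and projected stochastic gradient schemes are of this form. The model also covers proximal methods. Indeed, $\K$ is a sublevel set of $\mathcal R=\operatorname{dist}(\cdot,\K)$, and the proximal map of this regularizer costs one projection.

\section{Precise thresholds for projection algorithms}

\subsection{A corrected projected gradient scheme}\label{secalg}

Our scheme modifies both the projection and the gradient in PGD. It has one integer tuning parameter $k$. To run $T$ iterations, set aside $T(k+1)$ folds of $\lceil\sqrt n\rceil$ samples each. Every fold is used once, and $\widehat\E$ denotes an average over a new fold. In the description and analysis of the scheme, $(\X,\y)$ denotes the remaining $m=n-O(\sqrt n)$ samples. These are reused at every step.

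\medskip\noindent\textbf{Averaged projection.} For $\kappa=1$ let $\mathcal A=\Pc_\K$. For $\kappa=2$ let
\begin{equation}\label{avg}
\mathcal A(\bm v)=\frac1k\sum_{j=1}^k\bm w_j,\qquad
\bm w_j=\Pc_\K\Big(\frac{2j\,\bm v-\sum_{i<j}\bm w_i}{j+1}\Big).
\end{equation}

\medskip\noindent\textbf{Corrected gradient.} For a unit vector $\vt$ and a residual function $\psi:\R^2\to\R$, define
\[
\bm d(\vt,\psi)=\E\big[\psi(\ip{\x}{\vt},y)\,\x\big],\qquad s^2(\vt,\psi)=\E\,\psi(\ip{\x}{\vt},y)^2,
\]
where the expectations are over a new sample $(\x,y)$. A routine $\mathrm{Grad}$ estimates $\bm d$. It remembers its earlier calls. Its $t$-th call, with arguments $(\vt_t,\psi_t)$, draws $\bm\xi_t\sim\Nn(\bm0,\bm I_m)$, takes one new fold, and computes
\begin{align}
\bm u_t&=\arg\min_{\bm u\in\R^m}\Big\{\|\bm u-\X\vt_t\|:\ \tfrac1m\ip{\bm b_j}{\bm u}=\widehat\E\big[\psi_j(\ip{\x}{\vt_j},y)\ip{\x}{\vt_t}\big]\ \text{ for all }j<t\Big\},\label{ut}\\
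\bm b_t&=\psi_t(\bm u_t,\y)+\bm\xi_t/k,\qquad \mathrm{Grad}(\vt_t,\psi_t)=\tfrac1m\X^T\bm b_t .\nonumber
\end{align}
Here $\psi_t$ acts entrywise. The vectors $\bm b_j$ are almost surely linearly independent once $m$ exceeds the number of calls. Step \eqref{ut} removes overfitting. It gives the fitted values the correlations with past residuals that they would have on new data.

\medskip\noindent\textbf{Iteration.} Fix a countable family $\Psi$ of compactly supported Lipschitz functions that is dense in $C_c(\R^2)$ in the supremum norm. Rational combinations of tent functions on dyadic grids will do. Enumerate $\Psi\times\mathbb Q$ as $(\psi^1,c^1),(\psi^2,c^2),\ldots$. Start from any fixed unit vector $\tb_0$. Given $\tb_\tau$, form the candidates
\begin{equation}\label{iter}
\mathcal A\big(c^i\tb_\tau+\mathrm{Grad}(\tb_\tau,\psi^i)\big),\qquad i=1,\ldots,k .
\end{equation}
Normalize them, replacing a zero candidate by $\tb_\tau$. Let $\tb_{\tau+1}$ be the normalized candidate $\tb$ with the largest value of $\widehat\E[y\ip{\x}{\tb}]$.

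The scheme uses neither $f$ nor $n_0$. It makes at most $Tk^2$ projections and $O_{T,k}(np)$ arithmetic operations.

\begin{theorem}\label{upper}
Let $f$ be a link with $\E y^2<\infty$ and $\mu>0$. Let $\kappa\in\{1,2\}$ and $\alpha>0$, and define
\begin{equation}\label{rec}
r_0=1,\qquad r_{\tau+1}^2=\min\Big\{1,\ \frac{\kappa}{\alpha}\,\frac{r_\tau^2}{\rho(r_\tau)}\Big\}.
\end{equation}
For every $T\geq1$ and $\delta>0$ there is $k_0=k_0(f,\alpha,T,\delta)$ such that, for each fixed $k\ge k_0$,
\[
\Pro\big(\err(\tb_T)\le r_T+\delta\big)\longrightarrow1\qquad\text{as }n\to\infty .
\]
The convergence is uniform over all dimensions $p$ and all instances of class $\kappa$ with $n\ge\alpha n_0$.

In particular, if $\alpha>\alpha_\kappa=\alpha_\kappa(f,\epsilon)$, then error $\epsilon$ is reached with probability tending to one. This takes at most $1+2\log(1/\epsilon)/\log(\alpha/\alpha_\kappa)$ iterations and a number of projections that depends only on $f,\alpha,\epsilon$.
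\end{theorem}

The assumptions on $f$ are used only to ensure $\rho(1)>0$ and to rank the candidates. The sign of $\mu$ is a convention, because $(\ts,f)$ and $(-\ts,f(-\,\cdot))$ produce the same data. If $f$ is known, one can rank with $\zeta_1=\E[g\mid y]$ in place of $y$. The same proof then covers every link with $\alpha_\kappa<\infty$. The proof also applies when $\K$ is tuned to contain $\mu\ts$, as in \cite{OS}: multiply the ideal pairs in the proof of Lemma \ref{dict} by $\mu$.

To compare with PGD, insert \eqref{effnoise} into \eqref{rec}. For $n=\alpha n_0>\kappa n_0$ this gives
\begin{equation}\label{compare}
r_\tau^2\le\Big(\frac{\kappa n_0}{n}\Big)^{\tau}+\frac{\sigma^2}{\mu^2}\cdot\frac{\kappa n_0}{n-\kappa n_0}.
\end{equation}
For convex regularizers, the rate $\sqrt{n_0/n}$ was obtained in \cite[Appendix A]{OS} by drawing $n$ new samples at each iteration. Here one data set suffices. Moreover, \eqref{compare} is only the worst case among links with given $\mu$ and $\sigma$. Section \ref{secex} shows that the true error can be much smaller.

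\subsection{A matching lower bound}

\begin{theorem}\label{lower}
Let $f$ be any link, $\kappa\in\{1,2\}$, $\epsilon\in(0,1)$ and $0<\alpha<\alpha_\kappa(f,\epsilon)$. There is $c=c(f,\alpha,\epsilon,\kappa)>0$ with the following property. Let $p=p(n)$ satisfy $p/n\to\infty$ and $\log p=o(n)$, and let $n$ be large enough. For every $e^{cn}$-projection algorithm there is an instance of class $\kappa$ in $\R^p$, with $n\ge\alpha n_0$, on which the output $\widehat\tb$ obeys
\[
\Pro\big(\err(\widehat\tb)\le\epsilon\big)\le e^{-cn}.
\]
The algorithm may depend on $f$, $\alpha$ and $\epsilon$.
\end{theorem}

Together, the two theorems identify $\alpha_\kappa(f,\epsilon)\,n_0$ as the worst-case sample complexity of fast estimation. They also show that, for links as in Theorem \ref{upper}, knowing the link does not lower it.

The proof explains the infimum in $\alpha_\kappa$. If $\alpha\rho(r)<\kappa$ at a single scale $r$, then an algorithm that is handed an estimate with error $r$ cannot improve on it. The factor $\kappa$ has a geometric meaning. In the nonconvex hard instance, $\ts$ is hidden among points that are at distance about $\sqrt2\,r$ from it, and at distance $r$ from their common center. The ratio $\sqrt2$ is the extreme case of Jung's inequality between diameter and circumradius.

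The obstruction is computational. For linear observations and any fixed $\alpha>1$, Gordon's theorem \cite{Gor} shows that with high probability $\ts$ is the only point of $\K$ consistent with the data, whether or not $\K$ is convex. For $1<\alpha<2$, even finding a correlated vector can take exponentially many projections.

\section{Examples}\label{secex}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $b=\bar ru/r$.

\begin{itemize}
\item \textbf{Additive Gaussian noise.} Equality holds in \eqref{effnoise}, so the threshold is $\kappa n_0(1+\sigma^2/(\mu^2\epsilon^2))$. The second term in \eqref{compare} is therefore optimal whenever it is less than one. For $n\gg n_0$, the best constant in front of $(\sigma/\mu)\sqrt{n_0/n}$ is $1$ for convex sets and $\sqrt2$ in general.

\item \textbf{Injective links.} Here $y$ determines $g$, so $\rho\equiv1$ and the threshold is $\kappa n_0$ for every $\epsilon$. An unknown injective distortion has the same threshold as linear observations, however large its effective noise.

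\item \textbf{One-bit observations.} For $f=\operatorname{sgn}$,
\[
\rho(r)=\E\frac{\varphi(b)^2}{\Phi(b)\Phi(-b)},\qquad \rho(1)=\frac2\pi,\qquad
\lim_{r\to0}\frac{\rho(r)}r=\frac1{\sqrt{2\pi}}\int\frac{\varphi(t)^2\,dt}{\Phi(t)\Phi(-t)}\approx0.72 .
\]
No nontrivial accuracy can be guaranteed below $\frac\pi2\kappa n_0$ samples. For small $\epsilon$ the threshold is about $1.39\,\kappa n_0/\epsilon$, whereas the effective noise suggests $0.57\,\kappa n_0/\epsilon^2$.

\item \textbf{Rectified observations.} For $f(g)=\max(g,0)$ we have $\rho(r)=\frac12+\E[\varphi(b)^2/\Phi(-b)]$. The threshold increases to $2\kappa n_0$ as $\epsilon\to0$.

\item \textbf{Even links.} Here $\rho(1)=0$. No constant multiple of $n_0$ suffices, even for convex sets.
\end{itemize}

\section{Prior Art}

For linear observations and convex sets, $n_0$ locates the phase transition of convex programming \cite{CRPW,ALMT}. Later work developed this fact in several directions.

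\begin{itemize}
\item \textbf{Nonlinearity as noise.} Plan and Vershynin \cite{PV} bounded the error of constrained least squares under \eqref{model}. Thrampoulidis, Abbasi and Hassibi \cite{TAH} found its exact asymptotics for convex regularizers. More recent work treats generative priors \cite{LH}, sparse binary models \cite{MM}, uniform recovery \cite{ABC}, approximately sparse signals \cite{CM} and estimation of the link \cite{SUI}. These results concern particular estimators, or give rates up to constants or logarithms.

\item \textbf{Time--data tradeoffs.} The closest works are \cite{OS} and its linear predecessor \cite{ORS}. For arbitrary nonconvex sets both require $32n_0$ samples. For convex sets and linear observations, \cite{ORS} obtains a dimension-free rate above $4n_0$ and a rate depending on $p$ above $n_0$.

\item \textbf{Message passing.} The quantity $\rho(r)/r^2$ is not new. It is the output-channel term in the state evolution of Bayesian generalized approximate message passing (AMP) \cite{Ran,BKMMZ}. The recursion \eqref{rec} is that state evolution with the Bayes risk of the prior replaced by a worst-case denoising bound. The connection between denoising and recovery thresholds is due to \cite{DJM,MMB}. The standard state evolution theorems \cite{BM,BMN} assume Lipschitz denoisers and $p$ proportional to $n$, whereas nonconvex projections are discontinuous. Bayesian AMP is known to be optimal among first-order methods with a bounded number of iterations \cite{CMW}.

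\item \textbf{Computational lower bounds.} For single index and regression models, hardness has been proved for statistical query and low-degree algorithms \cite{DPLB,DGKLP}. Those results identify polynomial orders of the sample size and restrict how the data may be used. Theorem \ref{lower} identifies the constant and restricts access to the prior.
\end{itemize}

Our contribution is the exact threshold, with both directions proved for general links and sets. Several of our tools have earlier sources. The averaging \eqref{avg} is a form of the greedy $Q$-aggregation of Dai, Rigollet and Zhang \cite{DRZ}, which we analyze in terms of the tangent cone. Lemma \ref{key} uses the Gaussian conditioning method of \cite{Bol,BM}. The correction \eqref{ut} plays the role of the Onsager term and is related in spirit to orthogonal AMP \cite{MP}, but it is measured on held-out data and needs no derivative of the projection. Hiding one point from an oracle is a classical device in convex geometry \cite{BGKKLS}. The additional ingredient here is Lemma \ref{posterior}, which quantifies how much nonlinear data help in finding that point.

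\section{Conclusion and future directions}

We have found the exact number of samples at which estimation from nonlinear observations becomes fast. The statement is asymptotic in $n$ for a fixed link and accuracy, and it is a worst case over sets of a given width. Particular sets can be easier. Several questions remain.

\begin{itemize}
\item \textbf{Explicit constants.} Our $k_0$ comes from a compactness argument. Finite-sample bounds for regular links, and a practical rule for learning $\psi$, would be useful. We also do not determine the exact error of unmodified PGD.
\item \textbf{Below the threshold.} The optimal exponent in the number of projections is open.
\item \textbf{Other designs.} Both proofs use rotation invariance. We do not know whether the threshold is the same for subsampled fast transforms.
\end{itemize}

\section{Proofs}

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma \ref{lemrho}]
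Let $0<a<r\le1$ and $g=\bar au_a+az_a$ as in Definition \ref{defrho}. With an independent $\xi\sim\Nn(0,1)$, put
\[
u=(\bar r/\bar a)u_a+\sqrt{1-\bar r^2/\bar a^2}\,\xi,\qquad z=(g-\bar ru)/r .
\]
Then $(u,z,y)$ has the law in Definition \ref{defrho} at level $r$. The Gaussian variable $z_a-(a/r)z$ is uncorrelated with $u$ and $z$, so it is independent of $(u,z,y)$. Hence
\[
(a/r)\,\zeta_r(u,y)=\E[z_a\mid u,y]=\E[\zeta_a(u_a,y)\mid u,y],
\]
where the second step conditions first on $(u_a,\xi,y)$. Jensen's inequality gives $\rho(r)/r^2\le\rho(a)/a^2$.

Next realize $u=\bar rg+rg'$ and $z=rg-\bar rg'$, with $g'\sim\Nn(0,1)$ independent of $(g,y)$. We have $\rho(r)=\sup_\psi\E[2z\psi(u,y)-\psi(u,y)^2]$, the supremum being over bounded continuous $\psi$. Each expectation is continuous in $r$, so $\rho(r)/r^2$ is lower semicontinuous. Being nonincreasing, it is right-continuous.

Finally, $h=y-\mu\bar ru=\mu rz+(y-\mu g)$ is a function of $(u,y)$, and $y-\mu g$ is uncorrelated with $z$. Thus $\E[\zeta_rh]=\mu r$ and $\E h^2=\mu^2r^2+\sigma^2$. Cauchy--Schwarz gives \eqref{effnoise}. For Gaussian noise, $\zeta_r$ is a multiple of $h$.
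\end{proof}

The next lemma is deterministic. With $k=1$ it gives the factor $4$ that appears as $\kappa^2$ in \cite{ORS,OS}. Averaging reduces that factor to $2$.

\begin{lemma}[Averaged projection]\label{denoise}
For every instance of class $\kappa$ and every $\bm v\in\R^p$,
\[
\|\mathcal A(\bm v)-\ts\|^2\le\kappa(1+1/k)\cn{\bm v-\ts}^2 .
\]
\end{lemma}

\begin{proof}
Put $\bm e=\bm v-\ts$ and $\lambda=\cn{\bm e}$. If $\kappa=1$, then $\bm h=\Pc_\K(\bm v)-\ts$ satisfies $\|\bm h\|^2\le\ip{\bm h}{\bm e}\le\lambda\|\bm h\|$ by convexity.

If $\kappa=2$, put $\bm h_j=\bm w_j-\ts\in\Cc$ and $\bm S_j=\sum_{i\le j}\bm h_i$. The $j$-th point projected in \eqref{avg} is $\ts+(2j\bm e-\bm S_{j-1})/(j+1)$. It is at least as close to $\bm w_j$ as to $\ts$, so
\[
(j+1)\|\bm h_j\|^2\le2\ip{\bm h_j}{2j\bm e-\bm S_{j-1}}\le4j\lambda\|\bm h_j\|-2\ip{\bm h_j}{\bm S_{j-1}} .
\]
Consequently
\[
\|\bm S_j\|^2-\|\bm S_{j-1}\|^2\le j\big(4\lambda\|\bm h_j\|-\|\bm h_j\|^2\big)\le4j\lambda^2 .
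\]
Summing gives $\|\bm S_k\|^2\le2k(k+1)\lambda^2$. Divide by $k^2$.
\end{proof}

\begin{lemma}[Finitely many residuals suffice]\label{dict}
Suppose $\rho(1)>0$, and let $R\in(0,1]$ and $\eta>0$. There is $k_1=k_1(f,R,\eta)$ such that, for every unit $\tb$ with $\err(\tb)\le R$, some $i\le k_1$ satisfies
\begin{equation}\label{good}
\|c^i\tb+\bm d(\tb,\psi^i)-\ts\|<\eta,\qquad s^2(\tb,\psi^i)<R^2/\rho(R)+\eta .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lemrho}, $\rho>0$ on $(0,1]$. Let $t=\ip{\tb}{\ts}$. We first find an ideal pair $(\psi,c)$ with $c\tb+\bm d(\tb,\psi)=\ts$ and $s^2(\tb,\psi)\le R^2/\rho(R)$.

If $t=1$, take $\psi=0$ and $c=1$. If $t\le0$, then $R=1$, and we take $\psi=\E[g\mid y]/\rho(1)$ and $c=0$. If $0<t<1$, write $\ts=\bar r\tb+r\bm v$, where $r=\err(\tb)$ and $\bm v\perp\tb$ is a unit vector. Then $u=\ip{\x}{\tb}$ and $z=\ip{\x}{\bm v}$ are as in Definition \ref{defrho}. Take $\psi=r\zeta_r/\rho(r)$ and $c=\bar r$. Since $\E[u\zeta_r]=\E[uz]=0$ and $\E[z\zeta_r]=\rho(r)$, we get $\bm d=r\bm v$. Also $s^2=r^2/\rho(r)\le R^2/\rho(R)$.

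The family $\Psi$ is dense in $L^2$ of every probability measure on $\R^2$, and $\|\bm d(\tb,\psi)-\bm d(\tb,\psi')\|\le\|\psi-\psi'\|_{L^2}$. So some index $i$ satisfies \eqref{good} at this $\tb$.

For fixed $i$, the left sides of \eqref{good} are continuous functions of $t$ alone. To see this, write $\ip{\x}{\tb}=tg+\sqrt{1-t^2}\,g'$ and use dominated convergence. Each index therefore works on a relatively open set of $t$. These sets cover the compact set $\{t\in[-1,1]:1-t_+^2\le R^2\}$, and finitely many suffice.
\end{proof}

\subsection{Key lemma for reusing the data}

The following lemma says that a corrected gradient obeys the same error bound as a gradient computed on new data. The symbols $o_P$ and $O_P$ refer to an arbitrary sequence of instances with $n\to\infty$ and $n\ge\alpha n_0$. For vectors they refer to the Euclidean norm.

\begin{lemma}\label{key}
Fix $k$ and $L$, and consider $L$ calls to $\mathrm{Grad}$ with $\psi_t\in\{\psi^1,\ldots,\psi^k\}$. The unit vector $\vt_t$ and the function $\psi_t$ may be any measurable functions of the earlier outputs and the folds used before call $t$. Then for each $t\le L$,
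\[
\cn{\mathrm{Grad}(\vt_t,\psi_t)-\bm d(\vt_t,\psi_t)}\le\sqrt{\frac{s^2(\vt_t,\psi_t)+k^{-2}}{\alpha}}+o_P(1).
\]
\end{lemma}

\begin{proof}
We may assume $p>L$, by appending independent Gaussian columns that the scheme ignores. Write $\bm d_t=\bm d(\vt_t,\psi_t)$.

\medskip\noindent\emph{Step 1: exposing the matrix.} Put $\bm a_0=\ts$. Once $\vt_t$ is known, choose a unit vector $\bm a_t$ orthogonal to $\bm a_0,\ldots,\bm a_{t-1}$ such that $\vt_t\in\operatorname{span}(\bm a_0,\ldots,\bm a_t)$. Let $\bm\Pi_t$ be the orthogonal projector onto this span. Let $\bm q_1,\bm q_2,\ldots$ be the Gram--Schmidt orthonormalization of $\bm b_1,\bm b_2,\ldots$. Let $\bm\Lambda_t$ project onto $\operatorname{span}(\bm q_1,\ldots,\bm q_t)$, with $\bm\Lambda_0=\bm0$.

First reveal $\bm G_0=\X\ts$, the responses, all the folds and all the $\bm\xi_t$. These are independent of $\X(\bm I-\bm\Pi_0)$. Then reveal
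\[
\X\bm a_1,\quad \X^T\bm q_1,\quad \X\bm a_2,\quad \X^T\bm q_2,\quad\ldots
\]
in this order. Each multiplying vector is determined by what precedes it. Orthogonal components of a standard Gaussian matrix are independent. By induction, at every stage the unrevealed block $(\bm I-\bm\Lambda)\X(\bm I-\bm\Pi)$ is conditionally standard Gaussian on its subspace, where $\bm\Lambda$ and $\bm\Pi$ are the current projectors.

Thus, given the past, $(\bm I-\bm\Lambda_{t-1})\X\bm a_t$ is standard Gaussian on the range of $\bm I-\bm\Lambda_{t-1}$. Likewise $(\bm I-\bm\Pi_t)\X^T\bm q_t$ is standard Gaussian on the range of $\bm I-\bm\Pi_t$. Add auxiliary Gaussian vectors on the complementary subspaces. This produces $\bm G_t\sim\Nn(\bm0,\bm I_m)$ and $\bm H_t\sim\Nn(\bm0,\bm I_p)$, each independent of everything before it, with
\begin{equation}\label{GH}
(\bm I-\bm\Lambda_{t-1})(\X\bm a_t-\bm G_t)=\bm0,\qquad(\bm I-\bm\Pi_t)(\X^T\bm q_t-\bm H_t)=\bm0 .
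\end{equation}
Define $\bm\Gamma=\sum_{j=0}^L\bm G_j\bm a_j^T$. Its operator norm is $O_P(\sqrt m)$. The first identity in \eqref{GH} gives
\begin{equation}\label{right}
(\X-\bm\Gamma)\vt_t\in\operatorname{span}(\bm b_1,\ldots,\bm b_{t-1}).
\end{equation}
It also gives $\ip{\bm q_t}{\X\bm a_j}=\ip{\bm q_t}{\bm G_j}$ for $j\le t$. Together with the second identity, this yields
\[
\X^T\bm q_t=\bm H_t+\bm\Gamma^T\bm q_t-\bm\Pi_t\bm H_t-\sum_{j>t}\ip{\bm q_t}{\bm G_j}\bm a_j .
\]
The last two terms are $O_P(1)$, because $\bm H_t$ is independent of $\bm\Pi_t$ and $\bm G_j$ is independent of $\bm q_t$ for $j>t$. Since $\|\bm b_t\|=O_P(\sqrt m)$, expanding $\bm b_t$ in $\bm q_1,\ldots,\bm q_t$ gives
\begin{equation}\label{left}
\frac1m\X^T\bm b_t=\frac1m\bm\Gamma^T\bm b_t+\frac1m\sum_{j\le t}\ip{\bm q_j}{\bm b_t}\bm H_j+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 2: a law of large numbers.} Put $\widetilde{\bm b}_t=\psi_t(\bm\Gamma\vt_t,\y)+\bm\xi_t/k$. We claim that
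\begin{equation}\label{lln}
\frac1m\bm\Gamma^T\widetilde{\bm b}_t=\bm d_t+o_P(1),\qquad
\frac1m\ip{\widetilde{\bm b}_j}{\widetilde{\bm b}_t}=\E\big[\psi_j(\ip{\x}{\vt_j},y)\psi_t(\ip{\x}{\vt_t},y)\big]+\frac{1_{j=t}}{k^2}+o_P(1),
\end{equation}
where the expectation is over a new sample. The rows of $(\bm G_0,\ldots,\bm G_L,\y)$ are i.i.d. Their law is that of $(\ip{\x}{\bm a_0},\ldots,\ip{\x}{\bm a_L},y)$ with the $\bm a_j$ held fixed, and it does not depend on the instance. They are independent of the $\bm\xi_t$.

For a fixed unit vector $\bm w\in\R^{L+1}$ and $i\le k$, consider $\psi^i(\sum_lw_l\bm G_l,\y)$. Its inner products with the $\bm G_j$, with the $\bm\xi_j$, and with other vectors of the same form obey the law of large numbers after division by $m$. These normalized inner products are Lipschitz in the coefficient vectors, with constant $O_P(1)$. The convergence is therefore uniform on the unit sphere of $\R^{L+1}$, and we may substitute the random coefficients $w_l=\ip{\bm a_l}{\vt_t}$. Since $\bm d_t\in\operatorname{span}(\ts,\vt_t)$ lies in the range of $\bm\Pi_L$, \eqref{lln} follows.

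\medskip\noindent\emph{Step 3: the correction recovers $\bm\Gamma\vt_t$.} We show by induction that $\|\bm u_t-\bm\Gamma\vt_t\|=o_P(\sqrt m)$. As $\psi_t$ is Lipschitz, this implies $\|\bm b_t-\widetilde{\bm b}_t\|=o_P(\sqrt m)$, so that \eqref{lln} also holds with $\bm b$ in place of $\widetilde{\bm b}$.

For $t=1$ we have $\bm u_1=\X\vt_1=\bm\Gamma\vt_1$. Suppose the claim holds for all $j<t$. By \eqref{ut} and \eqref{right}, the vector $\bm u_t-\bm\Gamma\vt_t$ lies in $\operatorname{span}(\bm b_1,\ldots,\bm b_{t-1})$. The fold in \eqref{ut} is new, so Chebyshev's inequality shows that the average there is $\ip{\bm d_j}{\vt_t}+o_P(1)$. By \eqref{lln},
\[
\frac1m\ip{\bm b_j}{\bm u_t-\bm\Gamma\vt_t}=o_P(1)\qquad(j<t).
\]
Again by \eqref{lln}, the Gram matrix of the vectors $\bm b_j/\sqrt m$, $j<t$, has least eigenvalue at least $k^{-2}-o_P(1)$. This proves the claim for $t$.

\medskip\noindent\emph{Step 4: the noise term.} For a fixed unit vector $\bm w\in\R^L$, Gaussian concentration gives $\cn{\sum_jw_j\bm H_j}\le\sqrt{n_0}+O_P(1)$. For any $\eta>0$, the unit ball of $\R^L$ lies in $1+\eta$ times the convex hull of finitely many unit vectors. By sublinearity and $n_0\le n/\alpha$,
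\[
\sup_{\|\bm w\|\le1}\Big|\sum_jw_j\bm H_j\Big|_{\Cc}\le\sqrt{n/\alpha}+o_P(\sqrt n).
\]
Now \eqref{left} and \eqref{lln} give
\[
\cn{\tfrac1m\X^T\bm b_t-\bm d_t}\le\frac{\|\bm b_t\|}{m}\sqrt{n/\alpha}+o_P(1).
\]
Finally $\|\bm b_t\|^2/m=s^2(\vt_t,\psi_t)+k^{-2}+o_P(1)$ and $m/n\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

It suffices to prove convergence along an arbitrary sequence of instances, with $k_0$ independent of the sequence. Put $F(r)=\sqrt{\kappa r^2/(\alpha\rho(r))}$. By Lemma \ref{lemrho}, $F$ is positive, finite, nondecreasing and right-continuous. For $\gamma>0$ define
\[
R_0=1,\qquad R_{\tau+1}=\min\{1,F(R_\tau)+\gamma\}.
\]
By induction $R_\tau\downarrow r_\tau$ as $\gamma\downarrow0$. Fix $\gamma$ with $R_T\le r_T+\delta$. Choose $\eta>0$, and then $k_0\ge\max_{\tau<T}k_1(f,R_\tau,\eta)$, so that for all $k\ge k_0$ and $\tau<T$,
\begin{equation}\label{slack}
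\sqrt{\kappa(1+1/k)}\left(\eta+\sqrt{\frac{R_\tau^2/\rho(R_\tau)+\eta+k^{-2}}{\alpha}}\right)\le F(R_\tau)+\frac\gamma2 .
\end{equation}

Fix $k\ge k_0$ and apply Lemma \ref{key} with $L=Tk$. We show by induction that $\err(\tb_\tau)\le R_\tau$ with probability tending to one. This is trivial for $\tau=0$. If $\err(\tb_\tau)\le R_\tau$, Lemma \ref{dict} provides an index $i\le k$ satisfying \eqref{good}. By Lemma \ref{key}, the quantity $\cn{c^i\tb_\tau+\mathrm{Grad}(\tb_\tau,\psi^i)-\ts}$ is at most the large bracket in \eqref{slack}, plus $o_P(1)$. By Lemma \ref{denoise}, the $i$-th candidate in \eqref{iter} is within $F(R_\tau)+\gamma/2+o_P(1)$ of $\ts$. Its error after normalization obeys the same bound.

It remains to check the selection. For a normalized candidate $\tb$, put $t=\ip{\tb}{\ts}$. On the new fold,
\[
\widehat\E[y\ip{\x}{\tb}]=t\,\widehat\E[yg]+\widehat\E[y\ip{\x}{\tb-t\ts}]=\mu t+o_P(1).
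\]
Here we used the law of large numbers for the first term. The second is centered, with variance at most $\E y^2/\sqrt n$. As $\mu>0$, the selected candidate has correlation within $o_P(1)$ of the best one. The map $t\mapsto(1-t_+^2)^{1/2}$ is nonincreasing and uniformly continuous on $[-1,1]$. Hence $\err(\tb_{\tau+1})\le F(R_\tau)+\gamma/2+o_P(1)$. Since errors never exceed one, the induction is complete.

If $\alpha>\alpha_\kappa$, then $r_{\tau+1}\le\sqrt{\alpha_\kappa/\alpha}\;r_\tau$ whenever $r_\tau\ge\epsilon$. So $r_T<\epsilon$ for some $T\le1+2\log(1/\epsilon)/\log(\alpha/\alpha_\kappa)$. Take $\delta=\epsilon-r_T$. \qed

\subsection{Proof of Theorem \ref{lower}}

Since $\alpha<\alpha_\kappa(f,\epsilon)$, some $r\in[\epsilon,1]$ has $\rho(r)<\kappa/\alpha$. Because $\rho(r')\le(r'/r)^2\rho(r)$ for $r'>r$, we may take $r>\epsilon$. Fix constants with
\[
\rho(r)<\beta_0<\beta<\kappa/\alpha .
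\]
Put $D=p-1$ and $\ell=\sqrt{\beta_0n/D}=o(1)$. Write $\R^p=\R\times\R^D$, and let
\[
\ts=(\bar r,\ r\bm v),\qquad \bm v\text{ uniform on }S^{D-1}.
\]
Split the full feature matrix as $\X=[\bm u,\bm W]$ and put $\bm z=\bm W\bm v$. The triples $(u_i,z_i,y_i)$ are i.i.d.\ with the law in Definition \ref{defrho}.

We use three standard facts. First, $\Pro(v_1\ge t)\le e^{-Dt^2/2}$ for $t\ge0$. Second, the first $j<D$ coordinates of $\bm v$ have density
\begin{equation}\label{density}
\frac{\Gamma(D/2)}{\pi^{j/2}\,\Gamma((D-j)/2)}\,(1-\|\bm w\|^2)^{(D-j-2)/2},\qquad\|\bm w\|<1 .
\end{equation}
Third, all singular values of $\bm W$ lie in $[\sqrt D-2\sqrt n,\sqrt D+2\sqrt n]$ with probability at least $1-2e^{-n/2}$.

The first lemma shows that no direction computed from the data has correlation $\ell$ with $\bm v$. The second constructs a set of decoys that reaches correlation $\ell$ in every direction.

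\begin{lemma}\label{posterior}
There is $c_1=c_1(f,r,\beta_0)>0$ such that, for large $n$, every measurable unit vector $\bm q=\bm q(\X,\y)\in\R^D$ satisfies
\[
\Pro(\ip{\bm q}{\bm v}\ge\ell)\le e^{-c_1n}.
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$ with $\sqrt{\rho(r)}+6\eta<\sqrt{\beta_0}$. Call an event negligible if its probability is $e^{-\Omega(n)}$, uniformly in $\bm q$. Let $\mathcal E$ be the event that the singular values of $\bm W$ lie in the interval above and that $\|\bm z\|^2\le2n$. Its complement is negligible.

Decompose $\bm q=\bm W^T\bm\nu+\bm q_\perp$ with $\bm W\bm q_\perp=\bm0$. Both parts are functions of $(\X,\y)$, and
\begin{equation}\label{split}
\ip{\bm q}{\bm v}=\ip{\bm\nu}{\bm z}+\ip{\bm q_\perp}{\bm v},\qquad\|\bm\nu\|\le\frac{1+o(1)}{\sqrt D}\ \text{ on }\mathcal E .
\end{equation}
Given $(\X,\bm z,\y)$, the component of $\bm v$ in $\ker\bm W$ is rotation invariant and has norm at most one. The kernel has dimension $D-n$. By the first fact, the event $\ip{\bm q_\perp}{\bm v}>\eta\sqrt{n/D}$ is negligible.

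For the other term we change measure. Let $\Pro_0$ be the law of $(\X,\bm z,\y)$ under which $(\bm u,\bm z,\y)$ is distributed as before and $\bm W$ is an independent Gaussian matrix. The laws $\Pro$ and $\Pro_0$ differ only in the conditional density of $\bm z$ given $\bm W$. Under $\Pro_0$ this density is standard Gaussian. Under $\Pro$ it is that of $(\bm W\bm W^T)^{1/2}(v_1,\ldots,v_n)^T$. By \eqref{density} and the bound $\Gamma(D/2)/\Gamma((D-n)/2)\le(D/2)^{n/2}$, on $\mathcal E$ the latter density is at most
\[
(2\pi)^{-n/2}\Big(\frac{\sqrt D}{\sqrt D-2\sqrt n}\Big)^{n}\exp\Big(-\frac{(D-n-2)\|\bm z\|^2}{2(\sqrt D+2\sqrt n)^2}\Big).
\]
Since $D/n\to\infty$, we get $d\Pro/d\Pro_0\le e^{o(n)}$ on $\mathcal E$. Events that are negligible under $\Pro_0$ are therefore negligible under $\Pro$.

Work under $\Pro_0$. Choose $M$ with $\E[z^21_{|z|>M}]<\eta^2$. Put $z_i'=z_i1_{|z_i|\le M}$ and $\zeta_i'=\E[z_i'\mid u_i,y_i]$. Then $(\E\zeta_i'^2)^{1/2}\le\sqrt{\rho(r)}+\eta$. By Bernstein's inequality for i.i.d.\ subexponential variables, outside a negligible event,
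\[
\|\bm z-\bm z'\|\le\eta\sqrt n,\qquad\|\bm\zeta'\|\le(\sqrt{\rho(r)}+2\eta)\sqrt n .
\]
Given $(\X,\y)$, the vector $\bm\nu$ is fixed and the $z_i'\in[-M,M]$ are independent with means $\zeta_i'$. Hoeffding's inequality gives
\[
\Pro_0\big(\ip{\bm\nu}{\bm z'-\bm\zeta'}>\eta\sqrt n\,\|\bm\nu\|\big)\le e^{-\eta^2n/(2M^2)} .
\]
Hence $\ip{\bm\nu}{\bm z}\le(\sqrt{\rho(r)}+4\eta)\sqrt n\,\|\bm\nu\|$ outside an event that is negligible under both laws. By \eqref{split}, outside a negligible event, $\ip{\bm q}{\bm v}\le(\sqrt{\rho(r)}+5\eta+o(1))\sqrt{n/D}<\ell$.
\end{proof}

\begin{lemma}\label{cover}
For large $n$ there is a set $\mathcal V\subset S^{D-1}$ with $|\mathcal V|\le e^{\beta n/2}$ such that $\max_{\bm a\in\mathcal V}\ip{\bm q}{\bm a}\ge\ell\|\bm q\|$ for all $\bm q\in\R^D$.
\end{lemma}

\begin{proof}
For $j=1$ the constant in \eqref{density} is at least $1/2$. Since $\ell\to0$ and $\log D=o(n)$,
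\[
\Pro(v_1\ge\ell+1/D)\ge\frac1{2D}\big(1-(\ell+2/D)^2\big)^{D/2}=e^{-\beta_0n/2-o(n)} .
\]
Draw $\lfloor e^{\beta n/2}\rfloor$ independent uniform points, and take a $1/D$-net of the sphere with at most $(3D)^D$ elements. The probability that some net element has correlation below $\ell+1/D$ with all the points is at most
\[
(3D)^D\exp\big(-e^{(\beta-\beta_0)n/2-o(n)}\big)\longrightarrow0 .
\]
Any outcome outside this event gives the required set.
\end{proof}

\noindent\textbf{The instance.} Fix $\mathcal V$ from Lemma \ref{cover}, independently of $\bm v$, and let $\mathcal S=\{(\bar r,r\bm a):\bm a\in\mathcal V\}$. Define
\[
\begin{array}{lll}
\K_0=\mathcal S,&\K=\mathcal S\cup\{\ts\}&\text{if }\kappa=2,\\[2pt]
\K_0=\operatorname{conv}\mathcal S,\quad&\K=\operatorname{conv}(\mathcal S\cup\{\ts\})\quad&\text{if }\kappa=1 .
\end{array}
\]

\medskip\noindent\textbf{Its width.} Call $\bm v$ admissible if $\max_{\bm a\in\mathcal V}\ip{\bm a}{\bm v}\le\sqrt{(\beta+2)n/D}$. This bound is $o(1)$, and by a union bound it holds with probability at least $1-e^{-n}$. Let $\bm v$ be admissible.

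The cone $\Cc$ consists of the rays through $(0,\bm a-\bm v)$. Here $\bm a$ ranges over $\mathcal V$ if $\kappa=2$, and over $\operatorname{conv}\mathcal V$ if $\kappa=1$. In the first case $\|\bm a-\bm v\|^2\ge2-o(1)$. In the second, $\|\bm a-\bm v\|\ge\ip{\bm v}{\bm v-\bm a}\ge1-o(1)$. So in both cases, with $\bm\xi\sim\Nn(\bm0,\bm I_D)$,
\[
\sqrt{n_0}\le\frac{\E\max_{\bm a\in\mathcal V}|\ip{\bm\xi}{\bm a}|+\E|\ip{\bm\xi}{\bm v}|}{\sqrt\kappa-o(1)}\le\frac{\sqrt{2\log(2|\mathcal V|)}+1}{\sqrt\kappa-o(1)}\le(1+o(1))\sqrt{\beta n/\kappa}.
\]
As $\beta<\kappa/\alpha$, every admissible $\bm v$ gives an instance with $n\ge\alpha n_0$ when $n$ is large.

\medskip\noindent\textbf{The projections never reveal $\ts$.} Fix a measurable tie-breaking rule for $\Pc_{\K_0}$. Let $\Pc_\K$ return the same answer whenever that answer is a nearest point of $\K$. Fix the random seed of a $Q$-projection algorithm, and run it on the true data $(\X,\y)$ with $\Pc_{\K_0}$ in place of $\Pc_\K$. All queries and the output of this run are functions of $(\X,\y)$ alone.

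Consider a query $\bm w$ with answer $\bm\pi=\Pc_{\K_0}(\bm w)$. Let $\bm q\in\R^D$ consist of the last $D$ coordinates of $\bm w$ if $\kappa=2$, and of $\bm w-\bm\pi$ if $\kappa=1$. Suppose that
\begin{equation}\label{hidden}
\ip{\bm q}{\bm v}\le\ell\|\bm q\| .
\end{equation}
Then $\ip{\bm q}{\bm v}\le\max_{\bm a\in\mathcal V}\ip{\bm q}{\bm a}$ by Lemma \ref{cover}. If $\kappa=2$, all points of $\K$ have unit norm, so some point of $\mathcal S$ is at least as close to $\bm w$ as $\ts$ is. If $\kappa=1$, then
\[
\ip{\bm w-\bm\pi}{\ts-\bm\pi}\le\max_{\tb\in\mathcal S}\ip{\bm w-\bm\pi}{\tb-\bm\pi}\le0 ,
\]
so $\bm\pi$ satisfies the optimality condition for projection onto $\K$. In both cases $\Pc_\K(\bm w)=\bm\pi$.

By Lemma \ref{posterior}, with probability at least $1-(Q+1)e^{-c_1n}$, condition \eqref{hidden} holds for all $Q$ queries, and also for the last $D$ coordinates of the output $\widehat\tb$. On this event the run with $\Pc_\K$ coincides, call by call, with the run with $\Pc_{\K_0}$. Moreover $\ip{\widehat\tb}{\ts}\le(\bar r+r\ell)\|\widehat\tb\|$, so $\err(\widehat\tb)\ge r-o(1)>\epsilon$.

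Average over the seed. The probability of success, with $\bm v$ random, is at most $(Q+1)e^{-c_1n}$. Since $\bm v$ is admissible with probability at least $1/2$, some admissible $\bm v$ has success probability at most $2(Q+1)e^{-c_1n}$. With $c=c_1/3$ and $Q\le e^{cn}$, this is at most $e^{-cn}$ for large $n$. \qed

\begin{thebibliography}{99}\small

\bibitem{ABC} P. Abdalla, R. Balan, and J. Chen. Uniform recovery of structured signals from nonlinear observations: improved error rates. arXiv:2604.20075, 2026.

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 2014.

\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.

\bibitem{BM} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2011.

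\bibitem{BMN} R. Berthier, A. Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Information and Inference}, 2020.

\bibitem{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.

\bibitem{BGKKLS} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 2001.

\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 2012.

\bibitem{CM} J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120, 2026.

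\bibitem{DRZ} D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.}, 2012.

\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

\bibitem{DGKLP} I. Diakonikolas, C. Gao, D. Kane, J. Lafferty, and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.

\bibitem{DJM} D. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inform. Theory}, 2013.

\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.

\bibitem{LH} Z. Liu and J. Han. Projected gradient descent algorithms for solving nonlinear inverse problems with generative priors. arXiv:2209.10093, 2022.

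\bibitem{MP} J. Ma and L. Ping. Orthogonal AMP. \emph{IEEE Access}, 2017.

\bibitem{MM} N. Matsumoto and A. Mazumdar. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393, 2025.

\bibitem{MMB} C. Metzler, A. Maleki, and R. Baraniuk. From denoising to compressed sensing. arXiv:1406.4175, 2014.

\bibitem{ORS} S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. arXiv:1507.04793, 2015.

\bibitem{OS} S. Oymak and M. Soltanolkotabi. Fast and reliable parameter estimation from nonlinear observations. arXiv:1610.07108, 2016.

\bibitem{PV} Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory}, 2016.

\bibitem{Ran} S. Rangan. Generalized approximate message passing for estimation with random linear mixing. \emph{ISIT}, 2011.

\bibitem{SUI} K. Sawaya, Y. Uematsu, and M. Imaizumi. High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812, 2024.

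\bibitem{TAH} C. Thrampoulidis, E. Abbasi, and B. Hassibi. LASSO with non-linear measurements is equivalent to one with linear measurements. \emph{NIPS}, 2015.

\end{thebibliography}
\end{document}
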